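# Decomposition Formulas for Bayesian Networks: Completeness and Optimal Local Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition of a Bayesian network writes the joint distribution as a ratio of products of low-dimensional marginals. Junction trees and d-decomposition trees obtain such formulas by splitting along d-separators. We ask whether a formula can hold for any other reason, and prove that it cannot. In a discrete Bayesian network, every multiplicative identity among marginals, and every linear identity among their entropies, is a combination of d-separation splits. Every pointwise rule that is valid for all state spaces reduces to such an identity. The proof factors marginals into irreducible polynomials and gives a fast test for a proposed formula. As consequences, we characterize directed convex sets by pruning, find the least table dimension needed for local inference with marginals, and determine all cluster systems that glue exactly.

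## I. Introduction

A Bayesian network (BN) specifies a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per vertex. The description is compact, but the joint table is too large to handle. The usual remedy is to store small marginals and recombine them.

Heng, Hu and Sun [1] organize this process around directed convex (d-convex) separators. If $S$ d-separates $A$ from $B$, then

$$P_{A\cup B\cup S}=\frac{P_{A\cup S}\,P_{B\cup S}}{P_S}.\tag{1}$$

Applying (1) along the edges of a minimal d-decomposition tree $T=(\mathcal C,\mathcal E_T)$, they obtain

$$P_V=\frac{\prod_{C\in\mathcal C}P_C}{\prod_{(C,C')\in\mathcal E_T}P_{C\cap C'}}.\tag{2}$$

They answer a query by pruning this tree.

In this work we ask whether rule (1) is *complete*. For which exponents $c_K$ does

$$\prod_{K\subseteq V}P_K(x_K)^{c_K}=1\tag{3}$$

hold throughout the model? An identity that does not come from (1) would be a new decomposition principle, and it might allow smaller tables than any tree. We must therefore know all identities before we can call a decomposition method optimal.

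**Related work.** Formula (2) goes back to junction trees [3]. The d-separation criterion finds every conditional independence valid throughout a BN [4], [5], which settles (3) for identities of the shape (1). Studený [6] treats product formulas given by structural imsets, which are nonnegative rational combinations of conditional independence vectors. Andrews et al. [7] and Hu and Evans [8] construct particular formulas for margins of DAG models. These results do not classify arbitrary exponent vectors.

Yeung [9] showed that unconstrained entropies satisfy no linear identity, which is the case of a complete DAG. Markov random fields are described by vanishing atoms of the I-measure [10]. That description uses independence statements involving all the variables, and these do not suffice for a DAG. With hidden variables, BNs satisfy equalities beyond conditional independence [11], and non-Shannon inequalities also become relevant [12].

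The inclusion–exclusion product over clusters is due to Kikuchi [13]. Pakzad and Anantharam [14] relate its exactness for general product-form distributions to the absence of loops.

**Irreducibility.** Tian and Pearl [15] write each marginal of a BN as a product of c-component factors. Our key step is to show that these factors, taken over all marginals at once, are distinct irreducible polynomials in the table entries. An identity can then hold only if each factor cancels separately.

**Main contributions.** To our knowledge, the following results are new.

1. Rule (1) generates all product identities and all linear entropy identities, for every DAG and all finite state spaces (Theorem 2). This remains true with hidden variables.
2. Arbitrary pointwise rules, valid for all state spaces, give nothing further (Theorem 3).
3. The d-convex sets are exactly the sets to which every identity can be pruned (Proposition 2).
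4. Computing a marginal through other marginals requires exactly the table dimension of optimal variable elimination (Theorem 4).
5. Exact cluster systems are characterized by an Euler characteristic condition (Theorem 5). They always contain junction trees of ancestral moral graphs (Theorem 6), although their clusters can be far smaller than those of any global tree.

Section II fixes notation. Section III classifies the identities. Section IV applies the classification to pruning, inference and clusters. Section V concludes.

## II. Preliminaries

### A. Basic Terminology

Let $\mathcal G=(V,E)$ be a DAG with $n$ vertices and $m$ arrows. We fix a topological order, to which the words *earlier* and *last* refer. The family of $v$ is $fa(v)=pa(v)\cup\{v\}$. For $W\subseteq V$, the sets $pa(W)$ and $ch(W)$ consist of the parents and children of vertices of $W$ that lie outside $W$. The ancestor and descendant sets $An(W)$ and $De(W)$ include $W$.

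We write $\Gamma(K)$ for the moral graph of the induced subgraph $\mathcal G_{An(K)}$. Its edges are the pairs contained in some family $fa(w)$ with $w\in An(K)$. Thus $\Gamma(V)=\mathcal G^m$.

A *tree decomposition* of an undirected graph is a tree of vertex sets, called bags. Every vertex and edge must lie in a bag, and the bags containing any given vertex must form a subtree. The treewidth $\mathrm{tw}$ is the least possible size of a largest bag, minus one.

### B. Independence Model and Directed Convexity

For disjoint $A,B,S$, the d-separation $A\perp B\mid S$ holds exactly when $S$ separates $A$ from $B$ in $\Gamma(A\cup B\cup S)$ [16]. Let $I(\mathcal G)$ be the set of these statements, and let $I(\mathcal G)_Q$ consist of those inside $Q$. We always have $I(\mathcal G)_Q\subseteq I(\mathcal G_Q)$.

A set $Q$ is d-convex if and only if $I(\mathcal G)_Q=I(\mathcal G_Q)$ [2], and we use this as the definition. In particular, every set $An(K)$ is d-convex.

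### C. Bayesian Network and Product Formulas

Each vertex has a finite state space with at least two elements. The model $\mathcal M^+(\mathcal G)$ consists of the distributions

$$P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{pa(v)})$$

with positive tables $\theta_v$. Omitting one entry from each row of each table gives free coordinates, which range over a convex open set $\Theta$. All polynomials below are real polynomials in these coordinates. By [5], some $P\in\mathcal M^+(\mathcal G)$ has exactly the conditional independences $I(\mathcal G)$.

We write $P_K(x)$ for the marginal probability of $x_K$, and $H_P(K)$ for the entropy of $P_K$. An *exponent vector* $c$ assigns a real number $c_K$ to each nonempty $K\subseteq V$. Put

$$P^c(x)=\prod_K P_K(x)^{c_K}.$$

We call $c$ an *identity* if $P^c\equiv1$ for all $P\in\mathcal M^+(\mathcal G)$.

Let $\delta_K$ be the unit vector at $K$, with $\delta_\emptyset=0$. A *split* of the set $A\cup B\cup S$ is a vector

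$$\delta_{A\cup B\cup S}+\delta_S-\delta_{A\cup S}-\delta_{B\cup S},\qquad A\perp B\mid S,\quad A,B\ne\emptyset.$$

Splits are the semi-elementary imsets [6] of the d-separations, and they are identities by (1). A nonempty set with no split is *unsplittable*.

## III. Decomposition Formulas of Bayesian Networks

### A. Blocks and Their Factors

We record each c-component together with the variables that are summed out inside it.

**Definition 1 (Block).** Let $K\subseteq V$, and delete from $\mathcal G_{An(K)}$ every arrow whose tail lies in $K$. For each connected component $W$ of the remaining graph, the pair

$$\beta=(D,U)=(W\cap K,\;W\setminus K)$$

is a *block of $K$*. Its *scope* and *shadow* are

$$R_\beta=D\cup pa(W),\qquad Z_\beta=U\cup De\big(ch(U)\setminus W\big).$$

Let $\mathcal B(K)$ be the set of blocks of $K$, and let $\mathcal B=\bigcup_K\mathcal B(K)$. A block is *trivial* if $U=\emptyset$. The *top block* of $K$ is the one containing the last vertex of $K$. The *rank* of a block is the pair (position of the last vertex of $W$, $|U|$), ordered lexicographically.

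Three facts about a block of $K$ follow from the construction.

- **(B1)** We have $R_\beta\subseteq K$. If $u\in U$, every child of $u$ in $An(K)$ belongs to $W$.
- **(B2)** Every $u\in U$ has a directed path to $D$ whose other vertices lie in $U$: follow a directed path from $u$ until it first meets $K$. Hence $An(R_\beta)=An(W)$, and $W$ and $R_\beta$ have the same last vertex, which lies in $D$.
- **(B3)** The set $W$ is connected by arrows with tails in $U$. So a trivial block is $(\{v\},\emptyset)$, with scope $fa(v)$ and empty shadow. In a nontrivial block, every vertex of $D$ has a parent in $U$.

**Example 1.** Take the path $1\to2\to3\to4$ and add the arrows $0\to2$ and $0\to4$. The blocks of $K=\{1,2,3,4\}$ are $(\{1\},\emptyset)$, $(\{3\},\emptyset)$ and $(\{2,4\},\{0\})$. Their scopes are $\{1\}$, $\{2,3\}$ and $K$.

Part (iii) of the next lemma is a form of Richardson's ordered local Markov property [17].

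**Lemma 1.** Let $\beta=(D,U)\in\mathcal B$.

(i) We have $\beta\in\mathcal B(K)$ if and only if $R_\beta\subseteq K$ and $K\cap Z_\beta=\emptyset$.

(ii) The block $\beta$ is the top block of $R_\beta$. Hence distinct blocks have distinct scopes.

(iii) If $\beta$ is the top block of $K$ and $v$ is the last vertex of $K$, then $\{v\}\perp K\setminus R_\beta\mid R_\beta\setminus\{v\}$.

(iv) If $U\neq\emptyset$, then $U$ is connected in $\Gamma(R_\beta)$, and every vertex of $R_\beta$ has a neighbour in $U$ there.

(v) If $u\in U$, then every block of $R_\beta\cup\{u\}$ has smaller rank than $\beta$.

*Proof.* (i) Necessity follows from (B1). Conversely, suppose that the two conditions hold. Then $W\subseteq An(K)$ and $W\cap K=D$, so $W$ stays connected after the deletion. An arrow entering $W$ has its tail in $pa(W)\subseteq K$ and is deleted. An arrow leaving $W$ either has its tail in $D$ and is deleted, or has its head in $ch(U)\setminus W$, which is disjoint from $An(K)$. Thus $W$ is a component.

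(ii) Since $\beta$ is a block of some set, (i) gives $R_\beta\cap Z_\beta=\emptyset$. Hence $\beta\in\mathcal B(R_\beta)$, and it is the top block by (B2).

(iii) The vertex $v$ has no child in $An(K)$. By (B1), a family $fa(w)$ with $w\in An(K)$ can therefore meet $U\cup\{v\}$ only if $w\in W$. Such a family lies in $U\cup R_\beta$. So $R_\beta\setminus\{v\}$ separates $U\cup\{v\}$ from the rest of $\Gamma(K)$.

(iv) In a connecting path from (B3), replace each segment $u\to d\leftarrow u'$ with $d\in D$ by the moral edge $uu'$. This shows that $U$ is connected. Every vertex of $R_\beta$ lies in a family $fa(w)$ with $w\in W$, and each such family meets $U$ by (B3).

(v) Adding $u$ to $R_\beta$ changes neither the ancestral set nor the last vertex, and it only deletes more arrows. The new top block therefore has its second part inside $U\setminus\{u\}$. Every other block has an earlier last vertex. ∎

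For a configuration $y$ of $R_\beta$, define

$$q_{\beta,y}=\sum_{x_U}\ \prod_{w\in W}\theta_w(x_w\mid x_{pa(w)})\qquad\text{with }x_{R_\beta}=y.$$

This is the probability that $D$ takes the value $y_D$ when $W$ is sampled from its tables and $pa(W)$ is held at $y_{pa(W)}$. We write $q_\beta(x)$ when $y=x_{R_\beta}$.

To compute $P_K$, first sum out $V\setminus An(K)$. By (B1), each remaining summation variable occurs in the tables of only one block. This gives the factorization of Tian and Pearl [15]:

$$P_K(x)=\prod_{\beta\in\mathcal B(K)}q_\beta(x).\tag{4}$$

**Theorem 1.** The polynomials $q_{\beta,y}$ are irreducible. Distinct pairs $(\beta,y)$ give non-proportional polynomials.

*Proof.* Write $q=q_{\beta,y}$. It involves only the tables of $W$, and it has total degree at most one in the coordinates of each table. If $\beta$ is trivial, then $q$ is a nonconstant affine function and is irreducible.

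Suppose that $\beta$ is nontrivial. Mark one state of each $w\in W$, choosing $y_w$ when $w\in D$. Consider an arrow $u\to w$ with $u\in U$ and $w\in W$. By (B2), there is a path $w=w_0\to\dots\to w_l$ in $W$ whose only vertex in $D$ is $w_l$. Here $l=0$ if $w\in D$. The path avoids $u$ by acyclicity. Specialize the tables as follows.

- The vertex $u$ takes its marked state with probability $s$, regardless of its parents.
- The vertex $w$ takes its marked state with probability $t$ if $u$ is in its marked state, and with probability $1-t$ otherwise.
- For $i\ge1$, the vertex $w_i$ takes its marked state exactly when $w_{i-1}$ does.
- Every other vertex of $W$ takes its marked state with probability one.

Any remaining mass goes to one fixed unmarked state. Then

$$q=st+(1-s)(1-t).$$

In particular, both $\theta_u$ and $\theta_w$ occur in $q$. This function is not a product of a function of $s$ and a function of $t$, because its values on $\{0,1\}^2$ form a matrix of rank two.

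Now let $q=fg$. Degrees in each table add, so no table occurs in both factors. The specialization shows that $\theta_u$ and $\theta_w$ occur in the same factor. By (B3), all tables of $W$ occur in one factor, and the other factor is constant. Thus $q$ is irreducible.

It remains to recover $(\beta,y)$ from any nonzero multiple of $q$. The tables that occur determine $W$. For $w\in W$, set every row of $\theta_w$ to the point mass at a state $a$. If $w\in D$ and $a\ne y_w$, then $q$ becomes the zero polynomial. In every other case it does not, since forcing each $d\in D$ to equal $y_d$ gives $q=1$. This determines $D$, $U$ and $y_D$.

Finally, let $z\in pa(W)$ have the child $w\in W$. Some row of $\theta_w$ occurs in $q$, and every row that occurs has $x_z=y_z$. This determines $y_z$. ∎

The following standard fact lets us treat probabilities and entropies together.

**Lemma 2.** Let $q_1,\dots,q_r$ be pairwise non-proportional irreducible polynomials that are positive on $\Theta$. Let $a_1,\dots,a_r$ be polynomials. If $\sum_i a_i\log q_i$ is constant on $\Theta$, then every $a_i$ is zero.

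*Proof.* Otherwise, choose a monomial of largest total degree occurring in the $a_i$, and apply the corresponding mixed partial derivative. We obtain $\sum_i b_i\log q_i=\rho$, where $\rho$ is a rational function and the $b_i$ are constants, not all zero.

Say $b_1\ne0$, and differentiate in a variable that occurs in $q_1$:

$$\sum_i b_i\frac{\partial q_i}{q_i}=\partial\rho.$$

Since $q_1\nmid\partial q_1$, the left side has a pole of order exactly one along $q_1$. If $\rho$ has no pole along $q_1$, then neither does $\partial\rho$. If $\rho$ has a pole of order $k\ge1$, then $\partial\rho$ has one of order $k+1$. Both cases give a contradiction. ∎

### B. Completeness of d-Separation Splits

**Definition 2 (Multiplicity).** The multiplicity of a block $\beta$ in an exponent vector $c$ is

$$\mu_\beta(c)=\sum_{K:\ \beta\in\mathcal B(K)}c_K=\sum_{R_\beta\subseteq K\subseteq V\setminus Z_\beta}c_K.$$

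We write $\mu(c)=(\mu_\beta(c))_{\beta\in\mathcal B}$.

By (4),

$$P^c(x)=\prod_{\beta\in\mathcal B}q_\beta(x)^{\mu_\beta(c)}.\tag{5}$$

Theorem 1 and Lemma 2 show that the exponents in such a representation are unique.

**Theorem 2 (Completeness).** Fix the state spaces. The following statements about an exponent vector $c$ are equivalent.

(i) The vector $c$ is an identity.

(ii) $\sum_K c_KH_P(K)=0$ for every $P\in\mathcal M^+(\mathcal G)$.

(iii) $\mu(c)=0$.

(iv) The vector $c$ is a linear combination of splits.

In (iv), it suffices to split subsets of the sets $K$ with $c_K\ne0$. If $c$ is integral, the coefficients can be taken to be integers.

*Proof.* Equation (1) gives (iv) ⇒ (i). Taking logarithms and then expectations gives (i) ⇒ (ii).

For (ii) ⇒ (iii), equation (4) yields

$$\sum_Kc_KH_P(K)=-\sum_{\beta\in\mathcal B}\sum_y\mu_\beta(c)\,P_{R_\beta}(y)\log q_{\beta,y}.$$

Each $P_{R_\beta}(y)$ is a nonzero polynomial. Theorem 1 and Lemma 2 therefore force $\mu_\beta(c)=0$.

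For (iii) ⇒ (iv), suppose that $c_K\neq0$ and that $K$ is not a scope. The scope of its top block is then a proper subset of $K$, so Lemma 1(iii) supplies a split of $K$. Subtracting $c_K$ times this split clears the coordinate at $K$, and otherwise changes only coordinates at proper subsets of $K$. Working from larger sets to smaller ones, we reach a vector $c'$ supported on scopes.

Splits have zero multiplicities by the implications already proved, so $\mu(c')=0$. If $c'\ne0$, choose an inclusion-maximal scope $R_\beta$ in its support. Lemma 1(i) and (ii) give $\mu_\beta(c')=c'_{R_\beta}\ne0$, a contradiction. Hence $c'=0$. The reduction uses only subsets of the original sets and preserves integrality, which proves the last two assertions. ∎

Condition (iii) is purely graphical. A formula that holds for binary variables thus holds for all finite state spaces.

**Corollary 1.** The unsplittable sets are exactly the scopes. Modulo identities, every exponent vector equals a unique vector supported on unsplittable sets. The entropy vectors of $\mathcal M^+(\mathcal G)$ span a space of dimension $|\mathcal B|$.

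*Proof.* We saw that every nonempty set other than a scope has a split. A split of $R_\beta$ would have multiplicity one at $\beta$, because its other three sets are proper subsets of $R_\beta$. This contradicts Theorem 2.

The proof of (iii) ⇒ (iv) gives existence and uniqueness of the reduced vector. So the scopes index a basis of the exponent vectors modulo identities. By (ii), the identities form the annihilator of the entropy vectors, which gives the dimension. ∎

Splitting until no factor can be split therefore has the same outcome in every order. This is a feature of directed models. In the undirected four-cycle, the two diagonals lead to two different terminal formulas.

The last sentence but one of Theorem 2 also covers hidden variables.

**Corollary 2.** Let $O\subseteq V$ be the observed set. Every linear identity among the entropies of subsets of $O$ is a linear combination of the equations $I(X_A;X_B\mid X_S)=0$ given by d-separations inside $O$. Here $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.

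**Example 2.** In Example 1, let the vertex $0$ be hidden. The observed distribution satisfies the Verma constraint [11]: the sum

$$\sum_{x_2}P(x_2\mid x_1)P(x_4\mid x_1,x_2,x_3)$$

does not depend on $x_1$. The only d-separation among the observed vertices is $1\perp3\mid2$. Hence the fifteen observed entropies satisfy exactly one linear identity up to scale. The Verma constraint adds none, even when the hidden variable is binary.

### C. An Efficient Verification Algorithm

There may be exponentially many blocks, but a given formula involves few of them.

> **Algorithm 1:** *FormulaTest*$(\mathcal G,c)$
>
> **Input:** A DAG $\mathcal G$ and the nonzero entries of $c$.
> **Output:** Whether $c$ is an identity.
>
> 1. For each $K$ with $c_K\ne0$, compute $\mathcal B(K)$.
> 2. Record the pair $(\beta,c_K)$ for each $\beta\in\mathcal B(K)$.
> 3. Group the records by $\beta$.
> 4. Return **True** exactly when the exponents in every group sum to zero.

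**Proposition 1.** If $c$ has $r$ nonzero entries, Algorithm 1 decides whether $c$ is an identity in $O(r(n+m))$ graph and arithmetic operations.

*Proof.* Correctness is Theorem 2. Each $\mathcal B(K)$ is found by two graph searches. Encode a block by listing its vertices in order, with one bit per vertex for membership in $D$. The blocks of one set are disjoint, so all codes together have length $O(rn)$. Lexicographic bucket sorting groups them in $O(rn)$ operations. ∎

### D. Rules That Are Not Products

A decomposition formula could in principle combine its factors by sums or by any other function. We next show that this gains nothing.

**Definition 3 (Pointwise determination).** We say that $P^c$ is *pointwise determined* by $P^{c_1},\dots,P^{c_r}$ if, for all finite state spaces and every configuration $x$, there is a function $F$ such that

$$P^c(x)=F\big(P^{c_1}(x),\dots,P^{c_r}(x)\big)\qquad\text{for all }P\in\mathcal M^+(\mathcal G).$$

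No regularity of $F$ is assumed.

**Theorem 3.** Pointwise determination holds if and only if $\mu(c)=\sum_i a_i\mu(c_i)$ for some real numbers $a_i$. In that case, $P^c=\prod_i(P^{c_i})^{a_i}$.

*Proof.* Sufficiency and the product formula follow from (5). For necessity we take independent copies of the network, a device familiar from the study of entropy regions [18].

Let $N=|\mathcal B|$. For binary state spaces, define $f:\Theta\to\mathbb R^N$ by $f(\theta)=(\log q_\beta(0))_\beta$, where $0$ is the all-zero configuration. By Theorem 1 and Lemma 2, no nonzero linear functional of $f$ is constant. Since $\Theta$ is connected, the images of the differentials of $f$ together span $\mathbb R^N$. Some $N$ points suffice for this. The map

$$(\theta^1,\dots,\theta^N)\longmapsto z=f(\theta^1)+\dots+f(\theta^N)$$

therefore has a surjective differential somewhere, and its image contains an open ball.

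Run the $N$ binary networks independently, and let each vertex record its $N$ bits. The result is a positive BN on $\mathcal G$ with state spaces $\{0,1\}^N$. At the all-zero configuration, $\log P^e=\langle\mu(e),z\rangle$ for every exponent vector $e$.

If $\mu(c)$ is outside the span of the $\mu(c_i)$, some direction is orthogonal to all $\mu(c_i)$ but not to $\mu(c)$. Moving $z$ in that direction inside the ball changes $P^c(0)$ and fixes every $P^{c_i}(0)$. No function $F$ can then exist. ∎

**Remark 1.** Theorem 3 needs the quantifier over state spaces. For the chain $1\to2\to3$ with a binary middle vertex, we have the additional pointwise rule

$$P_{13}=\frac{P_{12}P_{23}}{P_2}+\frac{(P_1-P_{12})(P_3-P_{23})}{1-P_2}.$$

## IV. Local Inference and Exact Clusters Based on the Classification

### A. Pruning

For $Q\subseteq V$, define the *pruned vector* $c^Q=\sum_Kc_K\delta_{K\cap Q}$. Removing a leaf from (2), as in [1], is the case where $Q$ is the union of the other clusters.

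**Proposition 2.** A set $Q$ is d-convex if and only if $c^Q$ is an identity whenever $c$ is.

*Proof.* Let $Q$ be d-convex. By Theorem 2, it suffices to prune the split of a statement $A\perp B\mid S$. The moral graph used to test

$$A\cap Q\perp B\cap Q\mid S\cap Q$$

in $\mathcal G_Q$ is a subgraph of $\Gamma(A\cup B\cup S)$ with vertices in $Q$. A path in it that avoids $S\cap Q$ also avoids $S$. So the statement holds in $\mathcal G_Q$, and hence in $\mathcal G$ by d-convexity. The pruned vector is a split or zero.

Conversely, prune the identity $P_V=\prod_vP_{fa(v)}/P_{pa(v)}$. The factors with $v\notin Q$ cancel, leaving

$$P_Q(x)=\prod_{v\in Q}P(x_v\mid x_{pa(v)\cap Q}).$$

Thus every $P\in\mathcal M^+(\mathcal G)$ satisfies $I(\mathcal G_Q)$. Choosing $P$ whose independences are exactly $I(\mathcal G)$ gives $I(\mathcal G_Q)\subseteq I(\mathcal G)_Q$. ∎

### B. Optimal Local Inference

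Let $\Delta$ be a family of subsets of $V$ that is closed under taking subsets. Its members are the sets whose marginal tables we can afford to store.

**Definition 4 (Local scheme).** A *$\Delta$-scheme* is a sequence $K_1,\dots,K_r\in\Delta$ in which each $K_i$ satisfies one of the following conditions.

(a) It is a subset of an earlier $K_j$, so that $P_{K_i}$ is obtained by summation.

(b) Its marginal is pointwise determined by the earlier marginals and the given tables $\theta_v=P_{fa(v)}/P_{pa(v)}$, $v\in V$.

A set is *reachable* if it occurs in some $\Delta$-scheme. A set $K$ is *$\Delta$-good* if $\Gamma(K)$ has a tree decomposition with all bags in $\Delta$ and with one bag containing $K$.

Step (b) allows every valid product formula, including formulas with division and the factorizations of d-convex sub-models. The next lemma is the usual recursion for tree decompositions [19], stated for blocks.

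**Lemma 3.**

(i) Every subset of a $\Delta$-good set is $\Delta$-good.

(ii) If $K\in\Delta$ and every nontrivial block of $K$ has a $\Delta$-good scope, then $K$ is $\Delta$-good.

(iii) If $\beta=(D,U)$ is nontrivial and $R_\beta$ is $\Delta$-good, then $R_\beta\cup\{u\}$ is $\Delta$-good for some $u\in U$.

*Proof.* (i) For $K'\subseteq K$, the graph $\Gamma(K')$ is a subgraph of $\Gamma(K)$. Intersect every bag with $An(K')$.

(ii) For each nontrivial block $\beta=(D,U)$ of $K$, take a decomposition showing that $R_\beta$ is good, and intersect its bags with $R_\beta\cup U$. Join a bag containing $R_\beta$ to a common new bag $K$.

The sets $U$ partition $An(K)\setminus K$, and each piece meets $K$ only in $R_\beta$. So the bags containing a given vertex form a subtree. An edge of $\Gamma(K)$ lies in $fa(w)$ for a vertex $w$ of some block $\beta$. If $\beta$ is trivial, the edge lies in $K$. Otherwise it is an edge of $\Gamma(R_\beta)$ inside $R_\beta\cup U$, and the piece for $\beta$ covers it.

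(iii) Root the decomposition at a bag containing $R_\beta$. By Lemma 1(iv), the bags meeting $U$ form a subtree. Let $L$ be its bag nearest to the root. Each vertex of $R_\beta$ lies in the root and, having a neighbour in $U$, in a bag of this subtree. It therefore lies in $L$. Take any $u\in L\cap U$, and note that $\Gamma(R_\beta\cup\{u\})=\Gamma(R_\beta)$. ∎

**Theorem 4.** A nonempty set $Q$ is reachable if and only if it is $\Delta$-good.

*Proof.* We first show by induction that every set in a scheme is good. For step (a), use Lemma 3(i). For step (b), note that $\theta_v$ is the factor of the trivial block $(\{v\},\emptyset)$. By uniqueness in (5), its multiplicity at every other block is zero. Theorem 3 now shows that each nontrivial block of $K_i$ is a block of some earlier $K_j$. Its scope is a subset of $K_j$, and so is good. Lemma 3(ii) applies.

For the converse, call $q_\beta$ *available* if it is a product of powers of given tables and reachable marginals. Schemes can be concatenated. Hence, by (4), a set in $\Delta$ is reachable once the factors of all its blocks are available.

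We prove by induction on rank that $q_\beta$ is available whenever $R_\beta$ is good. This is clear for trivial $\beta$. Otherwise, Lemma 3(iii) gives a good set $K=R_\beta\cup\{u\}$. Its blocks have good scopes, and they have smaller rank by Lemma 1(v). So $K$ is reachable, and $R_\beta$ is reachable by summation. The blocks of $R_\beta$ other than $\beta$ have good scopes and earlier last vertices. Dividing $P_{R_\beta}$ by their available factors gives $q_\beta$.

If $Q$ is good, then $Q\in\Delta$ and all its blocks have good scopes. Hence $Q$ is reachable. ∎

Taking $\Delta=\{K:|K|\le k\}$ gives the optimal table dimension.

**Corollary 3.** Let $\Gamma^+(Q)$ be $\Gamma(Q)$ with $Q$ made complete. The least $k$ for which a local scheme computes $P_Q$ through marginals of at most $k$ variables is $\mathrm{tw}(\Gamma^+(Q))+1$.

This is the dimension used by optimal variable elimination after the non-ancestors of $Q$ are removed. No decomposition formula lowers it.

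### C. Exact Cluster Systems

For clusters $C_1,\dots,C_k\subseteq V$, let $\Delta$ consist of all their subsets. The inclusion–exclusion vector is

$$\kappa=\kappa(C_1,\dots,C_k)=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\,\delta_{\bigcap_{j\in J}C_j}.$$

A cluster contained in another can be omitted, since its terms cancel in pairs. Also,

$$\kappa(C_1,\dots,C_k)=\kappa(C_1,\dots,C_{k-1})+\delta_{C_k}-\kappa(C_1\cap C_k,\dots,C_{k-1}\cap C_k).\tag{6}$$

If the clusters form a tree with the junction property, applying (6) to successive leaves shows that $P^\kappa$ is the right side of (2).

**Definition 5 (Exact clusters).** The clusters are *exact* if $P_V=P^\kappa$ for every $P\in\mathcal M^+(\mathcal G)$.

Junction trees and d-decomposition trees give exact clusters. The next theorem describes all exact systems.

**Theorem 5.** The clusters are exact if and only if every family belongs to $\Delta$ and every nontrivial block $\beta$ with $R_\beta\in\Delta$ satisfies

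$$\sum_{F\subseteq Z_\beta:\ R_\beta\cup F\in\Delta}(-1)^{|F|}=0.\tag{7}$$

Equation (7) says that the simplicial complex $\{F\subseteq Z_\beta:R_\beta\cup F\in\Delta\}$ has Euler characteristic one.

*Proof.* Lemma 1(i) gives

$$\mathbf 1[\beta\in\mathcal B(K)]=\sum_{F\subseteq Z_\beta}(-1)^{|F|}\,\mathbf 1[R_\beta\cup F\subseteq K].$$

For nonempty $Y$, inclusion–exclusion gives $\sum_{K\supseteq Y}\kappa_K=\mathbf 1[Y\in\Delta]$. Therefore $\mu_\beta(\kappa)$ equals the left side of (7) for every block $\beta$.

The blocks of $V$ are exactly the trivial blocks. By Theorem 2, exactness means that $\mu_\beta(\kappa)$ is one for trivial blocks and zero for all others. For $\beta=(\{v\},\emptyset)$, the sum is $\mathbf 1[fa(v)\in\Delta]$. If $R_\beta\notin\Delta$, the sum is empty. This proves the claim. ∎

Although (7) is only a counting condition, it forces trees to appear.

**Theorem 6.** If the clusters are exact, then every member of $\Delta$ is $\Delta$-good. In particular,

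$$\max_j|C_j|\ \ge\ 1+\max_{v\in V}\mathrm{tw}\big(\Gamma(\{v\})\big).$$

If $\mathcal G$ has a single sink, then $\Delta$ contains all bags of a tree decomposition of $\mathcal G^m$. In that case, the least possible size of a largest cluster is exactly $\mathrm{tw}(\mathcal G^m)+1$.

*Proof.* By Lemma 3(ii), it suffices to show that $R_\beta$ is good for every nontrivial block $\beta=(D,U)$ with $R_\beta\in\Delta$. We use induction on rank.

Let $A=An(R_\beta)$. This set is d-convex, so $\kappa^A-\delta_A$ is an identity by Proposition 2. All blocks of $A$ are trivial, and hence $\mu_\beta(\kappa^A)=0$.

The set $De(ch(U)\setminus W)$ is closed under descendants and misses $R_\beta$, so it misses $A$. Thus $Z_\beta\cap A=U$. Applying the calculation in Theorem 5 to the clusters $C_j\cap A$ gives

$$0=\mu_\beta(\kappa^A)=\sum_{F\subseteq U:\ R_\beta\cup F\in\Delta}(-1)^{|F|}.$$

The empty set contributes one, so some nonempty $F$ occurs. Therefore $K=R_\beta\cup\{u\}\in\Delta$ for some $u\in U$. The nontrivial blocks of $K$ have scopes in $\Delta$ and smaller rank, so their scopes are good by induction. Lemma 3(ii) and (i) show that $K$ and $R_\beta$ are good.

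Every singleton belongs to $\Delta$ by Theorem 5, which gives the inequality. If $v$ is the only sink, then $\Gamma(\{v\})=\mathcal G^m$, and an optimal junction tree attains the bound. ∎

With several sinks, these ancestral trees need not fit into one global tree. The resulting saving can be unbounded.

**Example 3.** Let $p\ge3$. Take a chain $a_1\to\dots\to a_p$, and for each $i<j$ add a sink $b_{ij}$ with parents $a_i$ and $a_j$. Consider the clusters

$$\{a_i,a_{i+1}\},\qquad\{a_i,a_{i+1},a_j\}\ \ (j\ge i+2),\qquad\{a_i,a_j,b_{ij}\}.$$

We add them in this order and use (6).

- The pairs give the tree formula for the marginal of the chain.
- Add the triples $\{a_i,a_{i+1},a_j\}$ by increasing $j-i$. The maximal intersections with earlier clusters are $\{a_i,a_{i+1}\}$ and $\{a_{i+1},a_j\}$. So $\kappa$ changes by the split of $a_i\perp a_j\mid a_{i+1}$, and $P^\kappa$ is unchanged.
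- Each cluster $\{a_i,a_j,b_{ij}\}$ has the single maximal intersection $\{a_i,a_j\}$. It multiplies $P^\kappa$ by the table of $b_{ij}$.

These clusters are therefore exact, and each has at most three variables. In contrast, $a_1,\dots,a_p$ form a clique of $\mathcal G^m$. Every junction tree or d-decomposition tree thus has a cluster with at least $p$ variables.

Dropping the tree but keeping d-convexity does not help. Some cluster must contain $fa(b_{1p})$. If it omitted part of the chain, it would contain two nonadjacent vertices $a_i,a_j$ and none of the chain between them. They would be d-separable in its induced subgraph, but by no subset of the cluster in $\mathcal G$. So a d-convex cluster containing $fa(b_{1p})$ contains the whole chain.

## V. Conclusion and Discussion

The splitting rule behind d-decomposition is complete once it is applied to all d-separations. It generates every product identity among the marginals of a discrete BN, and every linear identity among their entropies. Directed convexity is exactly the condition under which all these identities survive pruning. The classification also gives the optimal table dimension for local schemes, and it shows that junction trees have optimal cluster size for networks with one sink.

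Two limitations should be stated. Theorem 4 concerns schemes that start from the conditional tables and store marginals. It is not a lower bound for arbitrary algorithms, and it does not cover savings from instantiating evidence or estimating marginals directly from data. For networks with several sinks, Theorem 6 gives only a lower bound on the size of exact clusters. Whether the least possible size is bounded by a function of $\max_v\mathrm{tw}(\Gamma(\{v\}))$ remains open.
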